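# A Minimum-Cut Peeling Strategy for Wide Search Spaces in Circular Formation of Point-Sized Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how much freedom of heading can be granted to $n$ point-sized agents that start together and move at a common speed along straight lines to an enclosing circle. The convex layers strategy of Kumar and Ratnoo gives each agent an angular search space, but for some swarms every one of these has angle $2\pi/n$. We replace the layers by a peeling process steered by a minimum cut. For any swarm, any prescribed rank $m$ and any $\varepsilon\in(0,\pi]$, the policy keeps all headings within $\varepsilon$ of the radial direction and gives the $m$th narrowest search space an angle of at least $\varepsilon m^{2/3}/(8\pi n)$. For $m\le n/2$, this order is optimal in the worst case among allocations with the same pairwise collision certificate as the convex layers. The best total angle that can be guaranteed is $\Theta(\varepsilon n^{2/3})$, even if that certificate is relaxed to the absence of collisions along unbounded rays. A single allocation attains the bound at all ranks within a factor $O(\log^{5/3}n)$.

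## I. Introduction

Moving a swarm onto a circle is a basic coordination task, which arises in encirclement and in perimeter monitoring. When the agents cannot sense or communicate in flight, collisions have to be excluded before they depart. A set of admissible headings is then more useful to an agent than a single heading, since it can choose a goal or absorb a pointing error without replanning the motion of the others.

Much of the literature prescribes individual trajectories. In [1], oblivious robots form a uniform circle through repeated observations, and a min-max version is studied in [2]. In [3], goals and trajectories are computed together. In [4], non-colliding velocities are constructed for the integer lattice. Kumar and Ratnoo [5] instead give each agent a whole *search space*, namely the normal cone of its convex layer. Any distinct goals in these cones are reached without collision. The width of the cones is not analyzed in [5]. Each layer shares a total angle of $2\pi$, however many agents it contains.

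The relevant geometry is that of peeling. Convex layers are computed in optimal time in [6], and their expected number for random points is determined in [7]. In [8], hull vertices are removed one at a time and the resulting *peeling sequences* are counted; see [9], [10] for recent bounds. The closest work on angles is that of Eppstein [11]. Therein, deleting the sharpest hull vertex repeatedly finds the convex polygon with the largest minimum angle. Such nearly round polygons are the obstacles to wide cones. The number of points that must be sacrificed to destroy all of them is not considered in [11].

The motivation for this work is the following question: *how wide can the search spaces be made for an arbitrary swarm?* We know of no earlier bounds for it. The main contributions are as follows.

1. For a prescribed $m$, a polynomial-time policy gives all but fewer than $m$ agents an angle $\Omega(\varepsilon m^{2/3}/n)$, with headings within $\varepsilon$ of the radial direction. For fixed $\varepsilon$, the guaranteed total angle rises from $2\pi$ to order $n^{2/3}$. For $\varepsilon<\pi/2$, every path is at most $1/\cos\varepsilon$ times the shortest one.
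2. One allocation attains this order at the narrowest and the median search space together, and at all other ranks up to a factor $O(\log^{5/3}n)$.
3. Matching worst-case upper bounds are proved. They hold for $m\le n/2$ under the certificate of [5]. For $n/64\le m\le n/2$, and for the total angle, they hold for all allocations that are collision-free along unbounded rays.
4. For uniformly random swarms in a disc, the expected total angle of the convex layers is within a constant factor of the best such allocation.

The main tool is a combination of Menger's theorem with Dey's convex chain argument from the theory of $k$-sets [12].

Section II gives the preliminaries and Section III states the problem. The results are proved in Section IV. Section V contains examples and Section VI concludes the article.

## II. Preliminaries

### A. Search Spaces

Let $P=\{\mathbf x_1,\dots,\mathbf x_n\}\subset\mathbb R^2$ consist of distinct points.

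**Definition 1.** An *allocation* assigns to each agent $i$ a closed arc $A_i$ of unit vectors, called its headings. Its *search space* is $\{\mathbf x_i+tu:t\ge0,\ u\in A_i\}$, and its *range* is the length $|A_i|$. The ranges in increasing order are denoted by $w_1\le\dots\le w_n$.

**Definition 2.** An allocation is *safe* if $\mathbf x_i+tu_i\ne\mathbf x_j+tu_j$ for all $i\neq j$, $u_i\in A_i$, $u_j\in A_j$ and $t\ge0$.

**Definition 3.** Agent $i$ *recedes from* agent $j$ if $\langle u,\mathbf x_i-\mathbf x_j\rangle\ge0$ for all $u\in A_i$. An allocation is *receding* if, in every pair, one agent recedes from the other.

If $i$ recedes from $j$, then
$$\|\mathbf x_i+tu-\mathbf x_j\|>t\qquad(u\in A_i,\ t\ge0).\tag{1}$$
Hence a receding allocation is safe. Inequality (1) is the certificate in [5, Theorem 2], and the convex layers allocation is receding. Where [5] assigns a full line to an agent, we keep one of its two rays.

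### B. Peeling Within an Arc

Let $\Gamma$ be an arc of length $\varepsilon\le\pi/2$ with endpoints $u_0,u_1$. For $s\in\mathbb R$, put
$$u(s)=(1-s)u_0+su_1,\qquad \ell_p(s)=\langle p,u(s)\rangle .$$
Distinct points $p$ give distinct affine functions $\ell_p$. A value $s$ is *generic* if the numbers $\ell_p(s)$, $p\in P$, are distinct. All but finitely many values are generic. For $p\in Q\subseteq P$, define the interval
$$I_Q(p)=\{s\in[0,1]:\ell_p(s)\ge\ell_q(s)\text{ for all }q\in Q\}.$$

**Definition 4.** A *peeling within $\Gamma$* repeatedly removes from the remaining set $Q$ a point $p$ with $|I_Q(p)|>0$. The removed point receives the directions of $u(s)$, $s\in I_Q(p)$, as its headings.

Each point recedes from all points removed after it. On $[0,1]$, the direction of $u(s)$ turns at the rate $\sin\varepsilon/\|u(s)\|^2\ge\sin\varepsilon$. Therefore
$$\text{the range of }p\text{ is at least }|I_Q(p)|\sin\varepsilon.\tag{2}$$

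### C. Flows and Convex Chains

We use the following form of the max-flow min-cut theorem [13]. Consider a finite directed graph with integer node capacities and given sets of initial and terminal nodes. The largest number of initial-to-terminal paths that respects the capacities equals the least total capacity of a node set meeting every such path. For unit capacities, this is Menger's theorem.

**Definition 5.** A *chain* is a sequence of distinct points $y_1,\dots,y_r$ with *marks* $s_1<\dots<s_r$ such that $\ell_{y_i}(s_i)>\ell_{y_j}(s_i)$ for all $j\ne i$. Its edges are the segments $y_iy_{i+1}$, some of which are declared *active*. The chain *occupies* $y_i$ on $[s_i,s_{i+1})$ for $i<r$, and $y_r$ on $[s_r,+\infty]$. If $y_{i-1}y_i$ is active, it also occupies $y_i$ on $(s_{i-1},s_i)$.

When all edges are active, the next statement is a form of Dey's bound [12], whose order is tight by [14]. The extension to inactive edges is needed in Section IV-C. The proof follows Dey's plan of charging crossings to tangents, with a modified charge. It ends with the standard sampling proof of the crossing lemma for multigraphs; see [15] for that lemma.

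**Proposition 1.** *Consider $M$ chains on a set of $N$ points. Suppose that no point is occupied by more than $\Lambda\ge1$ chains at any $s\in\mathbb R\cup\{+\infty\}$. Then the number $E$ of active edges, counted with multiplicity, satisfies*
$$E\le4NM^{1/3}\Lambda^{2/3}.$$

*Proof.* Choose linear coordinates in which $\ell_p(s)=p_xs+p_y$. The chain inequalities are strict, so a small perturbation lets us assume that no three points are collinear.

The function $\ell_{y_{i+1}}-\ell_{y_i}$ is increasing and vanishes at a *breakpoint* $\beta_i\in(s_i,s_{i+1})$. Thus $y_{i+1}$ lies to the right of $y_i$, and the edge has slope $-\beta_i$. Each chain is therefore the graph of a concave function. All chains using a given segment occupy its left endpoint at its breakpoint, so the segment has multiplicity at most $\Lambda$.

Let $X$ be the number of pairs of active edges that cross. We claim that
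$$X\le NM\Lambda.\tag{3}$$
For a chain $B$, put
$$h_B=\max_{q\in B}\ell_q,\qquad d_B(p)=\sup\{s:\ell_p(s)>h_B(s)\}.$$
Suppose that the active edge $y_{i-1}y_i$ of a chain $Y$ crosses an edge of $B$ at $z$. Name the chains so that the breakpoint $\beta$ of the edge of $B$ exceeds $\beta_{i-1}$. We have $\ell_{y_i}(\beta_{i-1})=\ell_z(\beta_{i-1})$, and $y_i$ is to the right of $z$. Hence $\ell_{y_i}(\beta)>\ell_z(\beta)=h_B(\beta)$, which gives $d_B(y_i)>s_{i-1}$.

Let $l\ge i$ be the first index with $d_B(y_l)<s_{l+1}$, or the last index of $Y$ if there is none. For $i\le b<l$, we have $d_B(y_b)\ge s_{b+1}>\beta_b$, and $\ell_{y_{b+1}}>\ell_{y_b}$ to the right of $\beta_b$. This has two consequences:

- $d_B(y_{b+1})\ge s_{b+1}$.
- Both $\ell_{y_b}$ and $\ell_{y_{b+1}}$ exceed $h_B$ at some common value, so the edge $y_by_{b+1}$ does not meet $B$.

It follows that $Y$ occupies $y_l$ at the value $d_B(y_l)$. For $l>i$ this uses the first consequence, and for $l=i$ it uses that $y_{i-1}y_i$ is active. Charge the crossing to the triple $(B,y_l,Y)$. There are at most $MN\Lambda$ such triples.

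By the second consequence, $y_{i-1}y_i$ is the last edge of $Y$ up to $y_l$ that meets $B$. At $z$, this edge passes from below $B$ to above $B$. A line does so at most once for a concave graph. Thus the triple determines the crossing, and (3) follows.

If $M\le\Lambda$, the proposition follows from $E\le NM$. Otherwise, put $\theta=(\Lambda/M)^{1/3}$ and keep each point independently with probability $\theta$. Independently for each segment, select at most one of its active copies, each with probability $1/\Lambda$. The selected edges whose endpoints are both kept form a simple graph. Deleting one edge per crossing makes this graph planar. Taking expectations and using (3),
$$\frac{\theta^2E}{\Lambda}\le3\theta N+\frac{\theta^4X}{\Lambda^2}\le4\theta N.$$
Hence $E\le4N\Lambda/\theta$, as required. ∎

## III. Search Space Allocation Problem

Consider $n\ge2$ agents strictly inside a circle $\mathcal C$ of radius $R$ centered at the origin. The model is that of [5].

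- (A1) The agents are point-sized and have distinct initial positions.
- (A2) A central server knows these positions and computes the allocation once.
- (A3) The agents start simultaneously, move along straight lines at a common speed, and stop on $\mathcal C$.

An allocation is *$\varepsilon$-radial* if every heading in $A_i$ makes an angle of at most $\varepsilon$ with $\mathbf x_i$, for every $i$. No condition is imposed on an agent at the origin, and $\varepsilon=\pi$ imposes none at all. As in [5], $\mathcal M_i$ denotes the path length of agent $i$ divided by $R-\|\mathbf x_i\|$.

The objective is to determine
$$\mathcal W(n,m,\varepsilon)=\inf_P\ \sup\ w_m,\qquad \mathcal T(n,\varepsilon)=\inf_P\ \sup\ \sum_i|A_i|.$$
The first supremum is over the $\varepsilon$-radial receding allocations. The second is over the larger class of $\varepsilon$-radial safe allocations.

## IV. Main Results

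In Sections IV-A to IV-C, let $\varepsilon=\pi/K$ for an integer $K\ge2$. Divide the directions into $2K$ arcs $\Gamma$ of length $\varepsilon$. Assign each agent to one closed sector containing it, and let $P_\Gamma$ be the set assigned to the sector of $\Gamma$. A *sectorwise peeling* peels each $P_\Gamma$ within its own arc $\Gamma$.

### A. Proposed Allocation Policy

Peeling can remove a point with a wide cone unless the remaining hull is nearly round. Algorithm 1 selects in advance a small set $H$ that meets every such hull. Only points of $H$ may be removed with a narrow cone.

**Algorithm 1: Search Space Allocation**

*Input:* $P$, $K$ and a rank $m\in\{1,\dots,n\}$. *Output:* $A_1,\dots,A_n$.

Put $\sigma=m^{2/3}/(8n)$ and $k=\lceil1/\sigma\rceil$. For each nonempty $P_\Gamma$:

1. Choose generic values $s_1<\dots<s_k$ in $(0,1)$ with spacing $\sigma$.
2. Form the nodes $(p,a)$ for $p\in P_\Gamma$ and $1\le a\le k$. Link $(p,a)$ to $(q,a+1)$ if $\ell_p(s_a)>\ell_q(s_a)$ and $\ell_p(s_{a+1})<\ell_q(s_{a+1})$.
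3. Find a smallest node set meeting all paths from $a=1$ to $a=k$. Let $H$ be the set of points that occur in it.
4. Set $Q=P_\Gamma$. While $Q\neq\emptyset$:
   - Let $p_a$ maximize $\ell_p(s_a)$ over $Q$, for each $a$.
   - If $p_a=p_{a+1}$ for some $a$, peel this point. Otherwise, peel a point $p_a\in H$.

**Theorem 1.** *For every swarm and every $1\le m\le n$, Algorithm 1 produces a sectorwise peeling with*
$$w_m\ge\frac{m^{2/3}}{8n}\sin\varepsilon .$$

*Proof.* If $p_a\ne p_{a+1}$ for all $a$ in Step 4, the nodes $(p_a,a)$ form a path, so some $p_a$ lies in $H$. Each $p_a$ has $|I_Q(p_a)|>0$ because $s_a$ is generic. Thus Step 4 can always be executed. A point outside $H$ is peeled only when $|I_Q(p)|\ge\sigma$. By (2), it remains to show that the sets $H$ together have fewer than $m$ points.

Consider a sector with $N$ agents and a path $(y_a,a)$, $1\le a\le k$. The affine function $\ell_{y_{a+1}}-\ell_{y_a}$ is negative at $s_b$ for $b\le a$ and positive for $b>a$. Hence the sequence $\ell_{y_a}(s_b)$ increases strictly up to $a=b$ and decreases strictly afterwards. The path is therefore a chain with marks $s_1,\dots,s_k$.

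By Menger's theorem, there are $M\ge|H|$ node-disjoint paths. Declare all their edges active. On $[s_a,s_{a+1})$, a point $p$ can be occupied only by the paths through $(p,a)$ and $(p,a+1)$. On $[s_k,+\infty]$, it is occupied by at most one path. Proposition 1 with $\Lambda=2$ gives
$$M(k-1)\le6.35\,NM^{1/3}.$$
Since $k-1\ge1/\sigma-1\ge7n/m^{2/3}$,
$$|H|\le M\le\Big(\frac{6.35}{7}\Big)^{3/2}m\Big(\frac Nn\Big)^{3/2}<m\,\frac Nn .$$
Summing over the nonempty sectors completes the proof. ∎

**Remark 1.** Taking $m=\lceil n/2\rceil$, at least half of the agents receive a range of at least $n^{-1/3}\sin\varepsilon/13$. The total range is then at least $n^{2/3}\sin\varepsilon/26$.

**Remark 2.** The argument also applies to all of $P$ with a single arc of length $\pi/2$. Thus, in any planar $n$-point set, fewer than $m$ points suffice to include a vertex of every spanned convex polygon whose exterior angles are all below $m^{2/3}/(8n)$.

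### B. Results on Collision Avoidance and Path Length

**Theorem 2.** *Every sectorwise peeling is receding and $\varepsilon$-radial. Distinct goals on $\mathcal C$ can be chosen in the search spaces, and under (A1)–(A3) every such choice is collision-free. If $K\ge3$, then $\mathcal M_i\le1/\cos\varepsilon$ for all $i$.*

*Proof.* An agent and its headings lie in the same sector, so the allocation is $\varepsilon$-radial. Consider two agents $i$ and $j$.

*Case 1: the same sector.* The agent peeled first recedes from the other.

*Case 2: opposite sectors.* The vector $\mathbf x_i-\mathbf x_j$ lies in the sector of $i$, whose angle is at most $\pi/2$. Thus $i$ recedes from $j$.

*Case 3: any other two sectors.* The shortest arc containing both of their arcs has length at most $\pi$. Take its bisector as the positive vertical axis. One sector then lies in the closed first quadrant and the other in the closed second quadrant. Let $i$ be an agent of the pair with the larger vertical coordinate. For $u\in A_i$, both coordinate products in $\langle u,\mathbf x_i-\mathbf x_j\rangle$ are nonnegative. Thus $i$ recedes from $j$.

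All ranges are positive, so distinct goals exist. Collision avoidance follows as in [5, Theorem 3]. If $i$ recedes from $j$, then (1) excludes a collision until $i$ arrives. Afterwards $i$ rests on $\mathcal C$, which the path of $j$ meets only at a different goal.

Finally, let $e=\mathbf x_i/\|\mathbf x_i\|$ and let the goal be $\mathbf x_i+du$. Taking the inner product with $e$ gives $\|\mathbf x_i\|+d\cos\varepsilon\le R$, that is, $\mathcal M_i\le1/\cos\varepsilon$. An agent at the origin has $\mathcal M_i=1$. ∎

### C. One Allocation for All Ranks

Theorem 1 gives no quantitative bound for the exceptional agents. Cuts computed separately for different ranks need not be compatible, so we place all ranks in one network.

**Theorem 3.** *Let $\delta_1,\dots,\delta_n\ge0$ have sum at most $1$. Every swarm has a sectorwise peeling such that*
$$w_m\ge\frac{\delta_m^{5/3}\,m^{2/3}}{250\,n}\sin\varepsilon\qquad\text{for all }m.$$

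*Proof.* We may assume that some weight is positive, and we use only the ranks with $\delta_m>0$. Put
$$\sigma_m=\frac{\delta_m^{5/3}m^{2/3}}{250n},\qquad k_m=\Big\lfloor\frac1{2\sigma_m}\Big\rfloor .$$
Since $\sigma_m\le\delta_m/250$, we have $k_m\ge0.496/\sigma_m$ and $\delta_mk_m\ge124$. The *$m$-windows* are the intervals
$$\Big[\frac b{2k_m},\frac{b+2}{2k_m}\Big],\qquad b=0,\dots,2k_m-2.$$
Every subinterval of $[0,1]$ of length below $\sigma_m$ lies in an $m$-window.

Fix a sector with $N$ agents. Form a node $(p,m,J)$ of capacity $\lceil n/m\rceil$ for each point $p$, rank $m$ and $m$-window $J$. Link $(p,m,J)$ to $(q,m',J')$ if $\ell_q-\ell_p$ is strictly increasing and vanishes in $J\cap J'$. A *route* is a path from a node whose window contains $0$ to a node whose window contains $1$. Its points are distinct. Let $M\ge1$ routes respect the capacities. The first three steps show that
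$$M\le0.7N.\tag{4}$$

*Step 1: selection of a rank.* For generic $s\in[0,1]$, the *leader* of a route is its node with the largest $\ell_p(s)$. The value $s$ lies between the zeros on the leader's incoming and outgoing links, where $0$ and $1$ serve at the two ends of the route. Hence $s$ lies in the leader's window.

Let $\mu_m$ be the measure of the set of $s$ at which the leader has rank $m$, summed over the routes. Since $\sum_m\mu_m=M$, some rank satisfies $\mu_m\ge\delta_mM$. Fix it, and write $\delta=\delta_m$, $k=k_m$ and $\lambda=2\lceil n/m\rceil\le4n/m$.

For $\xi\in(0,1)$, consider the grid $s_a=(a-1+\xi)/k$, $1\le a\le k$. A route *visits* $p$ at $s_a$ if its leader there has point $p$ and rank $m$. Averaged over $\xi$, the number of visits is $k\mu_m$. Choose $\xi$ with at least $\delta kM$ visits, such that all grid values are generic and none is a window endpoint.

Each $m$-window contains exactly one grid value, so a route visits each point at most once. Each grid value lies in at most two $m$-windows, so a point receives at most $\lambda$ visits at each grid value.

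*Step 2: thinning.* Scan the grid from left to right. A route *holds* the point of its latest retained visit, if it has one. Discard a visit to $p$ at $s_a$ if at least $4\lambda/\delta$ routes hold $p$ just before $s_a$, and retain it otherwise. A point then never has more than $4\lambda/\delta+\lambda$ holders.

At each grid value, at most $\delta M/(4\lambda)$ points cause discards, so at most $\delta M/4$ visits are lost. Thus at least $3\delta kM/4$ visits are retained. Those of each route form a chain, whose marks are their grid values.

*Step 3: counting.* Declare an edge active if its marks differ by at most $4/(\delta k)$. Each chain has at most $\delta k/4$ inactive edges. Hence
$$E\ge\tfrac34\delta kM-M-\tfrac14\delta kM\ge0.49\,\delta kM.$$
A chain occupying $p$ at $s$ either holds $p$, or visits it at one of the at most $4/\delta+1$ grid values in $(s,s+4/(\delta k))$. Proposition 1 therefore applies with $\Lambda=10\lambda/\delta$. It gives
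$$M\le\Lambda\Big(\frac{4N}{0.49\,\delta k}\Big)^{3/2}\le\frac{40n}{m}\,\delta^{-5/2}(16.5N\sigma_m)^{3/2}=40n\Big(\frac{16.5N}{250n}\Big)^{3/2}\le0.7N.$$
This proves (4).

*Step 4: peeling.* By (4), each sector has a node set of capacity at most $0.7N$ that meets all routes. Let $H_m$ be the set of points occurring with rank $m$ in these cuts, over all sectors. Then $|H_m|\,n/m\le0.7n$, so $|H_m|<m$.

We claim that every nonempty $Q\subseteq P_\Gamma$ contains a point $p$ with $|I_Q(p)|>0$ such that
$$|I_Q(p)|\ge\sigma_m\quad\text{for every rank }m\text{ with }p\notin H_m.\tag{5}$$
Suppose not, and list from left to right the points whose intervals $I_Q(p)$ have positive length. Each has a rank $m$ with $p\notin H_m$ and an $m$-window $J\supseteq I_Q(p)$. These intervals are the pieces of a convex upper envelope on $[0,1]$. The corresponding nodes therefore form a route avoiding the cut, a contradiction.

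Peel a point satisfying (5) at every step. By (2), only the agents in $H_m$ can have a range below $\sigma_m\sin\varepsilon$. ∎

**Remark 3.** Place weight $1/3$ on $m=1$ and weight $1/3$ on $m=\lceil n/2\rceil$, and spread the remainder equally over the powers of two up to $n$. For an absolute constant $c>0$, one allocation then satisfies
$$w_1\ge\frac{c\varepsilon}n,\qquad w_{\lceil n/2\rceil}\ge\frac{c\varepsilon}{n^{1/3}},\qquad w_m\ge\frac{c\varepsilon\,m^{2/3}}{n\log^{5/3}n}\quad(1\le m\le n).$$

### D. Optimality

Call an allocation *uncrossed* if no direction interior to both $A_i$ and $A_j$ is perpendicular to $\mathbf x_i-\mathbf x_j$, for any $i\neq j$. Every safe allocation is uncrossed. Otherwise, the two agents could tilt that direction toward each other by the same small angle and meet on their perpendicular bisector.

**Theorem 4.** *Let $n$ points be independent and uniform in a disc. With probability at least $1-2^{-\sqrt n}$, every uncrossed allocation, and hence every safe one, satisfies*
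$$\#\{i:|A_i|\ge\tau\}\le403\sqrt n\,\tau^{-3/2}\qquad\text{for all }\tau>0.\tag{6}$$
*In that event, more than half of its ranges are below $87n^{-1/3}$, and its total range is at most $164n^{2/3}$.*

*Proof.* Take the unit disc. For each integer $b\ge2$, divide the directions into $2^b$ arcs of length $\gamma=2\pi2^{-b}$. For one such arc with endpoints $u_-,u_+$, call a sequence of points *increasing* if both $\langle\cdot,u_-\rangle$ and $\langle\cdot,u_+\rangle$ are nondecreasing along it.

These two coordinates lie in $[-1,1]$ and have joint density at most $1/(\pi\sin\gamma)\le1/(2\gamma)$. The expected number of increasing sequences of $r$ distinct sample points is thus at most
$$n^r(2\gamma)^{-r}\Big(\frac{2^r}{r!}\Big)^2\le\Big(\frac{2e^2n}{\gamma r^2}\Big)^r.$$
For $r=\lceil8\sqrt{n/\gamma}\rceil$, this is at most $4^{-r}$. Summing over all arcs gives at most
$$\sum_{b\ge2}2^b\,2^{-6\sqrt n\,2^{b/2}}\le2^{-\sqrt n}.$$
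With the stated probability, every increasing sequence for every such arc therefore has fewer than $8\sqrt{n/\gamma}$ points.

In an uncrossed allocation, consider the agents whose $A_i$ contains a given arc. Their order under $\langle\cdot,u\rangle$ is the same for all $u$ interior to that arc, so they form an increasing sequence.

For $\tau\le2\pi$, choose $\gamma$ as above with $\tau/4\le\gamma\le\tau/2$. Each $A_i$ of length at least $\tau$ contains one of the $2\pi/\gamma$ arcs of length $\gamma$. The number of these agents is at most
$$16\pi\sqrt n\,\gamma^{-3/2}\le403\sqrt n\,\tau^{-3/2}.$$
The case $\tau>2\pi$ is trivial, so (6) holds. Substituting $\tau=87n^{-1/3}$ gives the second assertion. The third follows from
$$\sum_i|A_i|\le\int_0^\infty\min\{n,\,403\sqrt n\,\tau^{-3/2}\}\,d\tau=3\cdot403^{2/3}n^{2/3}.\qquad∎$$

The remaining upper bounds use flattened copies of these sets. Flattened blocks also underlie the peeling constructions of [8].

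**Proposition 2.** *Let $F(x,y)=z+\eta(xe_1+\kappa ye_2)$, where $e_1,e_2$ are orthonormal and $\eta,\kappa>0$. Suppose that all headings of an allocation on $F(S)$ satisfy $|\langle u,e_1\rangle|\le b\kappa$. Then there is an allocation on $S$ such that each original range is at most $(1+b^2)\kappa$ times the corresponding new range. If the original allocation is receding or uncrossed, so is the new one.*

*Proof.* Send $u=e_1\sin\phi+e_2\cos\phi$ to the direction of $u'=(\sin\phi,\kappa\cos\phi)$. This is a homeomorphism of the circle of directions. Since $\langle u,F(p)-F(q)\rangle=\eta\langle u',p-q\rangle$, both properties are preserved. On the headings in use, the map stretches angles by
$$\frac{\kappa}{\sin^2\phi+\kappa^2\cos^2\phi}\ge\frac1{(1+b^2)\kappa}.\qquad∎$$

**Theorem 5.** *For $1\le m\le n/2$ and $0<\varepsilon\le\pi$,*
$$\frac1{8\pi}\,\frac{\varepsilon m^{2/3}}n\le\mathcal W(n,m,\varepsilon)\le115000\,\frac{\varepsilon m^{2/3}}n,$$
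$$\frac{\varepsilon n^{2/3}}{26\pi}\le\mathcal T(n,\varepsilon)\le820\,\varepsilon n^{2/3}.$$
*If also $m\ge n/64$, the bounds on $\mathcal W$ remain valid with safe allocations in place of receding ones.*

*Proof.* Let $K\ge2$ be the least integer with $\pi/K\le\varepsilon$. Then $\pi/K\ge\varepsilon/2$, so $\sin(\pi/K)\ge\varepsilon/\pi$. The lower bounds follow from Theorems 1 and 2 and Remark 1.

For the upper bounds, let $S_r$ be an $r$-point set in the unit disc with the properties in Theorem 4. We first ignore the circle and construct an $n$-point set on which every receding allocation satisfies
$$w_m\le23000\,m^{2/3}/n.\tag{7}$$

*Case 1: $m\ge n/64$.* On $S_n$, every uncrossed allocation has $w_m<87n^{-1/3}\le1392\,m^{2/3}/n$.

*Case 2: $m<n/64$.* Put $q=2\lfloor n/(8m)\rfloor$. Then $q\ge16$, $q\ge n/(8m)$ and $4qm\le n$. Take two regular $q$-gons of circumradius $1$, each with a vertex directly above its center. Place their centers at $(0,0)$ and $(D,0)$, where $D=4/\sin(2\pi/q)$.

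At a vertex $c$, let $e_1$ be the counterclockwise unit tangent and $e_2$ the outward unit normal of the circumcircle. Replace $c$ by the cluster $F(S_{2m})$, with $z=c$, $\kappa=1/q$ and a small $\eta\le1$. Place the remaining $n-4qm$ agents arbitrarily.

Fix a receding allocation. Call a heading in a cluster *positive* if $\langle u,e_1\rangle>\sin(2\pi/q)$, and *negative* if $\langle u,e_1\rangle<-\sin(2\pi/q)$. We claim that some cluster has neither kind. Otherwise, choose in each cluster a representative agent and one such heading.

The unit vector from $c$ to the next vertex is $e_1\cos(\pi/q)-e_2\sin(\pi/q)$. Its inner product with a positive heading exceeds
$$\sin\frac{2\pi}q\cos\frac\pi q-\sin\frac\pi q=\sin\frac\pi q\cos\frac{2\pi}q>0.$$
Hence, for $\eta$ small in terms of $q$, a positive representative does not recede from the next representative. Likewise, a negative one does not recede from the previous one. A positive representative therefore cannot be followed by a negative one, so all representatives on one polygon have the same sign.

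Since $q$ is even, each polygon has vertices with $e_1=(1,0)$ and with $e_1=(-1,0)$. Thus some representative on the left has a heading with horizontal component above $\sin(2\pi/q)$. Some representative on the right has one with horizontal component below $-\sin(2\pi/q)$. The vector from the first to the second differs from $(D,0)$ by at most $4$. By the choice of $D$, neither recedes from the other. This contradiction proves the claim.

Apply Proposition 2 with $b=2\pi$ to the cluster given by the claim. By the choice of $S_{2m}$, more than $m$ of its agents have a range of at most
$$\frac{1+4\pi^2}{q}\cdot87(2m)^{-1/3}\le23000\,\frac{m^{2/3}}n.$$
This proves (7).

Finally, map the set from either case by $(x,y)\mapsto(0,R/2)+\eta'(x,\varepsilon y)$. For small $\eta'$, the image lies inside $\mathcal C$ and all its $\varepsilon$-radial headings are within $2\varepsilon$ of the vertical. Proposition 2 with $\kappa=\varepsilon$ and $b=2$ multiplies (7) by $5\varepsilon$. In Case 1, the argument covers all uncrossed allocations, and hence all safe ones. The same map applied to $S_n$ bounds the total range by $5\varepsilon\cdot164n^{2/3}$. ∎

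### E. Computational Complexity

The networks in Algorithm 1 have $nk=O(n^2)$ nodes in total. They have $O(n^2)$ links, because each pair of points contributes at most one. By the proof of Theorem 1, the cuts require fewer than $m$ flow augmentations. Each peeling step computes one upper envelope in $O(n\log n)$ operations. The total is $O(mn^2+n^2\log n)$ arithmetic operations, all performed before departure.

### F. Discussion

A wide search space also yields a separation guarantee. Suppose that agent $i$ recedes from agent $j$ and follows the bisector $u$ of $A_i$. Then
$$\langle u,\mathbf x_i-\mathbf x_j\rangle\ge\|\mathbf x_i-\mathbf x_j\|\sin(|A_i|/2).$$
While $i$ moves, this projection of the relative position cannot decrease, whatever path $j$ takes at no greater speed. The right-hand side therefore bounds their distance from below during that time.

The results have the following limits.

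- As in [5], distinct goals are needed in addition to the search spaces, and agents of positive size are not covered.
- Safety is defined along unbounded rays, so that it does not depend on $R$. The upper bounds do not cover allocations that are collision-free only inside one particular circle.
- For $m<n/64$, optimality is proved only for receding allocations.
- We do not know whether the logarithm in Remark 3 is necessary, and the constants have not been optimized.

## V. Illustrative Examples

The following comparisons are analytical. No simulations are used.

### A. Example 1

Let $n=2KN$ agents form a regular polygon concentric with $\mathcal C$, at the polar angles $(j-\frac12)2\pi/n$. There is one convex layer, so [5] gives every agent the range $2\pi/n$.

Peel each sector in counterclockwise order instead. Its $j$th agent receives the range $2\pi j/n$, and the total range is $\pi(N+1)$. For $n=1200$ and $K=12$, the mean range rises from $0.3^\circ$ to $7.65^\circ$. No range decreases, and every path is within $3.6\%$ of the shortest one.

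### B. Example 2

Place three agents on one radius, at distances $h$, $2h$ and $3h$ from $\mathcal C$. The policy of [5] sends the middle agent perpendicular to this radius. Its ratio is $\mathcal M_i=\sqrt{R/h-1}$, which is unbounded as $h\to0$. For $K\ge3$, Theorem 2 gives $\mathcal M_i\le1/\cos(\pi/K)$ for every $h$.

### C. Random Swarms

The total range of the convex layers allocation is $2\pi$ times the number of layers. Dalal [7] proved that $n$ independent uniform points in a disc have $\Theta(n^{2/3})$ layers in expectation. By Theorem 4, the best safe allocation has an expected total range of at most
$$164n^{2/3}+2\pi n2^{-\sqrt n}.$$
On these swarms, the convex layers are therefore optimal in expected total range up to a constant factor. For fixed $\varepsilon$, Algorithm 1 with $m=\lceil n/2\rceil$ attains the same order on every swarm.

## VI. Conclusion

This article determines how wide the search spaces of point-sized, equal-speed agents can be in the worst case. Among $\varepsilon$-radial receding allocations, the $m$th smallest range has optimal order $\varepsilon m^{2/3}/n$ for $m\le n/2$. Among $\varepsilon$-radial safe allocations, the total range has optimal order $\varepsilon n^{2/3}$. Both orders are attained by a one-shot policy that cuts through all nearly round hulls at the expense of a few agents.

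One direction for future work is the smallest range under safety alone. For fixed $\varepsilon$, the present results place its optimal worst-case value between the orders $1/n$ and $n^{-1/3}$. Other directions are the removal of the logarithm in Remark 3 and the corresponding problem for solid angles in three dimensions.
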